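# Inference laws of the Kripke-Kleene and well-founded semantics for default and autoepistemic logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denecker, Marek and Truszczyński assign two belief pairs to every propositional default or modal theory: its Kripke-Kleene fixpoint and its well-founded fixpoint. We keep the theory fixed, let a finite set of facts vary, and determine which maps from facts to belief pairs arise. Theories may be infinite and may use auxiliary atoms; neither is needed when the facts use a fixed finite set of atoms. The well-founded maps are characterized by two laws, rationality and cumulativity. The Kripke-Kleene maps are characterized by these two and an induction law. This yields an exact criterion for modular translation between the two semantics.

The Kripke-Kleene consequence relations form a class strictly between the preferential and the cumulative ones. We axiomatize it by adding one infinitary rule to system C. No finite set of universal postulates axiomatizes it over all finite languages, and no first-order theory does so over a countably infinite one. We also show that a theory with an extension for every finite set of facts has a best Kripke-Kleene and a best well-founded approximation. They are given by the least and the greatest fixpoint of one operator.

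## 1 INTRODUCTION

Default logic [15] and autoepistemic logic [13] received a common semantics in the work of Denecker, Marek and Truszczyński [2]. There a theory determines an operator on belief pairs, from which two groups of semantics are derived. One contains Moore's expansions and their constructive approximation, the Kripke-Kleene fixpoint. The other contains Reiter's extensions and their constructive approximation, the well-founded fixpoint.

A theory is normally written once and then used with many different sets of facts. What one observes is a map from facts to beliefs. *Which maps can the two constructive semantics define?* Three issues depend on the answer.

The first is translation. Gottlob [5] and Janhunen [6] proved that extensions cannot be translated modularly and one-to-one into expansions. Their results do not tell us when the well-founded semantics of one theory is, for all facts, the Kripke-Kleene semantics of another.

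The second is the quality of approximation. Both fixpoints depend on how a theory is written, and the test for uniqueness of an expansion proposed in [2] is incomplete. One would like to know how much rewriting can achieve. Ultimate approximations [3] optimize over the approximators of a fixed operator. We optimize over all theories that give sound answers.

The third concerns laws of inference. Nonmonotonic formalisms are commonly compared with the cumulative system C and the preferential system P of Kraus, Lehmann and Magidor [10]. Skeptical default reasoning is not cumulative [11], whereas well-founded reasoning is [4, 14]. Such results do not give a complete list of laws.

In this paper we answer the question for propositional theories and finite sets of facts, with infinite theories and auxiliary atoms allowed. Two laws characterize the well-founded maps, and a third singles out the Kripke-Kleene maps (Theorem 3.1). The third law says that the worlds which the agent is certain to regard as possible must be established one after another. Over finitely many atoms, it forces a Kripke-Kleene map with complete values to be a decision tree (Theorem 3.5). We then construct best approximations (Theorem 4.1) and use them to axiomatize Kripke-Kleene inference (Theorem 5.1). Unlike well-founded inference, it has no axiomatization of the usual kind (Theorem 5.2).

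Our first two laws are forms of the rationality and cumulativity that Dix [4] studied for logic programs, and their necessity is to be expected from his work. The closest representation theorem is that of Zhang [17]. He realizes cumulative systems by normal default structures with unique extensions, using extra tokens and a tailored consistency predicate. Theorem 5.1(1) is a well-founded counterpart of that result. Thiele [16] generates cumulative operators from defaults under a nonstandard reading. Marek, Treur and Truszczyński [12] represent families of extensions for fixed facts, in part by defaults with infinitely many justifications, a device we also use. To our knowledge, the representation of both components of a belief pair, the induction law, and the results derived from them are new.

## 2 PRELIMINARIES

Let $At$ be a set of atoms, $\mathcal L$ its propositional language, and $\mathcal A$ its set of interpretations, or *worlds*. A *premise* is the set $[\alpha]$ of models of a formula $\alpha\in\mathcal L$. The letters $U,V,W$ always denote premises, and we use a premise and a formula defining it interchangeably. A set of worlds is *closed* if it is an intersection of premises. We write $\overline X$ for the least closed superset of $X$, and $X^c$ for the complement.

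A *belief pair* is a pair $(P,S)$ of sets of worlds. The agent certainly believes what holds throughout $P$, and certainly regards the worlds of $S$ as possible. The pair is *consistent* if $S\subseteq P$ and *complete* if $S=P$. We write $(P,S)\preceq(P',S')$ if $P'\subseteq P$ and $S\subseteq S'$.

A *theory* $T$ is any set of modal formulas over a set $At'\supseteq At$. Atoms outside $At$ are *auxiliary*. Restriction of interpretations to $At$ is denoted by $\pi$. By compactness, $\pi$ maps closed sets to closed sets. When working over $At'$ we identify $W$ with $\pi^{-1}W$.

We recall what we need from [2]. Write $A(X,Y)$ for the operator $\mathcal D^l_T(X,Y)$ defined there. Under inclusion, it is monotone in $X$ and antimonotone in $Y$. Its values are closed, since each is the set of models of formulas obtained from $T$ by replacing modal subformulas with truth values.

A default $\frac{\alpha:\beta_1,\dots,\beta_k}{\gamma}$, with $k\ge0$, is identified with Konolige's formula $K\alpha\wedge\bigwedge_i\neg K\neg\beta_i\supset\gamma$ [9]. By [2], this preserves all the semantics below. For a set of defaults, $A(X,Y)$ is the set of models of the consequents of those defaults whose prerequisite holds throughout $X$ and each of whose justifications holds somewhere in $Y$.

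Let $T+W$ be $T$ with the fact $W$ added. Let $G_W(Y)$ be the greatest solution $X$ of $X=W\cap A(X,Y)$. Here and below, sets of worlds are ordered by inclusion. The two operators of $T+W$ are

$$\mathcal D_W(P,S)=(W\cap A(P,S),\;W\cap A(S,P)),\qquad \mathcal D^{st}_W(P,S)=(G_W(S),\;G_W(P)).$$

Both are $\preceq$-monotone, and every fixpoint of the second is a fixpoint of the first. Their complete fixpoints give the *expansions* and the *extensions*, respectively. Their least fixpoints are $KK(T+W)$ and $WF(T+W)$. These are consistent, and $KK(T+W)\preceq WF(T+W)$. Each is reached by iteration from the least pair, taking intersections of first components and unions of second components at limit stages.

A *belief operation* is a map $B(W)=(p(W),s(W))$ from premises to pairs of closed subsets of $\mathcal A$ with $s(W)\subseteq p(W)\subseteq W$. Operations are compared pointwise. A theory defines two of them:

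$$kk_T(W)=\pi\,KK(T+W),\qquad wf_T(W)=\pi\,WF(T+W).$$

We call these *Kripke-Kleene operations* and *well-founded operations*.

## 3 THE REPRESENTATION THEOREM

Consider the following laws for a belief operation $B=(p,s)$.

- **(R)** *Rationality.* If $s(W)\subseteq V\subseteq W$, then $B(W)\preceq B(V)$.
- **(C)** *Cumulativity.* If $p(W)\subseteq V\subseteq W$, then $B(W)=B(V)$.
- **(I)** *Induction.* For every proper subset $X$ of $s(W)$ there is $u\in s(W)\setminus X$ such that $u\in s(V)$ whenever $X\cup\{u\}\subseteq V\subseteq W$.

By (R), learning something that was not certainly unknown loses no information. By (C), learning something already believed changes nothing. Law (I) says that, once the worlds of $X$ have been recognized as possible, some further world can be recognized without assuming that any other world is compatible with the facts.

For $X\subseteq W$, define

$$\Phi^B_W(X)=W\cap\bigcap\{V^c\cup s(V): X\subseteq V\subseteq W\}.$$

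This operator is monotone, and taking $V=W$ shows that its values lie in $s(W)$. Law (I) states that $\Phi^B_W(X)\not\subseteq X$ for every proper subset $X$ of $s(W)$. Thus (I) holds if and only if $s(W)$ is the least fixpoint of $\Phi^B_W$ for all $W$.

**Theorem 3.1.** *Let $B$ be a belief operation.*

1. *$B$ is a well-founded operation if and only if it satisfies (R) and (C).*
2. *$B$ is a Kripke-Kleene operation if and only if it satisfies (R), (C) and (I).*

*The representing theory can be taken to be a set $D$ of defaults, and in case 2 we can have $kk_D=wf_D=B$. If $At$ is finite, $D$ can be finite and free of auxiliary atoms.*

We prove necessity for both semantics together. Let $F_W(X,Y)$ be $W\cap A(X,Y)$ in the Kripke-Kleene case and $G_W(Y)$ in the well-founded case. The operator under consideration is then $O_W(P,S)=(F_W(P,S),F_W(S,P))$. For $V\subseteq W$,

$$F_V(X,Y)\subseteq F_W(X,Y),\quad\text{with equality if }F_W(X,Y)\subseteq V.\tag{1}$$

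In the first case this is immediate. In the second, the inclusion follows from monotonicity of greatest fixpoints. If $Z=G_W(Y)\subseteq V$, then $Z=V\cap A(Z,Y)$, so $Z\subseteq G_V(Y)$.

**Lemma 3.2.** *Let $(P_\xi,S_\xi)$ be the stages of the iteration of $O_W$, and let $(P',S')$ be the least fixpoint of $O_V$. If $S_\xi\subseteq V\subseteq W$, then $(P_\xi,S_\xi)\preceq(P',S')$.*

*Proof.* We use induction on $\xi$. The sets $S_\xi$ increase, so the hypothesis passes to earlier stages. The initial and limit cases are clear. If $S_{\xi+1}\subseteq V$, then (1) and the induction hypothesis give

$$P'=F_V(P',S')\subseteq F_W(P_\xi,S_\xi)=P_{\xi+1},$$
$$S_{\xi+1}=F_W(S_\xi,P_\xi)=F_V(S_\xi,P_\xi)\subseteq F_V(S',P')=S'.\qquad\square$$

*Proof of Theorem 3.1, necessity.* Let $(P,S)$ be the least fixpoint of $O_W$. Lemma 3.2 at the final stage gives (R). If $P\subseteq V\subseteq W$, then also $S\subseteq V$, so $(P,S)$ is a fixpoint of $O_V$ by (1). By the lemma it is the least one. This gives (C).

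Now consider the Kripke-Kleene case, and let $X$ be a proper subset of $\pi S$. The first stage whose second component does not project into $X$ is a successor $\xi+1$. Choose $u'\in S_{\xi+1}$ with $u=\pi u'\notin X$. If $X\cup\{u\}\subseteq V\subseteq W$, the lemma applies at stage $\xi$, and

$$u'\in V\cap A(S_\xi,P_\xi)\subseteq V\cap A(S',P')=S'.$$

Hence $u\in s(V)$, which proves (I). $\square$

For the converse we use a generalization of defaults. A *rule* is a triple $(U,X,Z)$, where $U$ is a premise and $X,Z$ are closed. It says that if $U$ is believed and all worlds of $X$ are possible, then $Z$ is believed. A set $\mathcal R$ of rules defines

$$A_{\mathcal R}(P,S)=\bigcap\{Z:(U,X,Z)\in\mathcal R,\ P\subseteq U,\ X\subseteq S\}.$$

We define $kk_{\mathcal R}$ and $wf_{\mathcal R}$ as in Section 2, with $A_{\mathcal R}$ in place of $A$.

**Lemma 3.3.** *For every $\mathcal R$ there is a set $D$ of defaults with $kk_D=kk_{\mathcal R}$ and $wf_D=wf_{\mathcal R}$. If $At$ is finite, $D$ can be finite and free of auxiliary atoms.*

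*Proof.* If $At$ is finite, replace $(U,X,Z)$ by the default with prerequisite $U$, consequent $Z$, and one justification $\{u\}$ for each $u\in X$. The operator of $D$ is then $A_{\mathcal R}$.

In general, take a new atom $k_X$ for every nonempty middle component $X$ of a rule. Let $D$ consist of the defaults

$$\frac{V:}{k_X}\quad(X\not\subseteq V),\qquad\qquad \frac{U:\neg k_X}{V}\quad((U,X,Z)\in\mathcal R,\ Z\subseteq V),$$

where the justification is omitted if $X=\emptyset$. Let $A$ be the operator of $D$.

For closed $Q\subseteq\mathcal A$, let $\widehat Q$ consist of those members of $\pi^{-1}Q$ that satisfy $k_X$ for all $X\not\subseteq Q$. Then $\pi\widehat Q=Q$, and $Q\mapsto\widehat Q$ is an order embedding. Moreover, $\neg k_X$ holds somewhere in $\widehat Q$ exactly when $X\subseteq Q$.

Suppose $P'=W\cap A(P',Y)$ for some $Y$. Then $P=\pi P'$ is closed, so the first group of defaults produces $k_X$ exactly when $X\not\subseteq P$. The second group produces only formulas of $\mathcal L$. Hence $P'=\widehat P$. By the same description, for closed $P$ and $S$,

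$$\widehat P=W\cap A(\widehat P,\widehat S)\quad\Longleftrightarrow\quad P=W\cap A_{\mathcal R}(P,S).$$

For fixed $S$, the solutions of these equations therefore correspond, and so do the greatest solutions. Thus $(P,S)\mapsto(\widehat P,\widehat S)$ is an order isomorphism from the fixpoints defined by $\mathcal R$ onto those defined by $D$, both for $\mathcal D_W$ and for $\mathcal D^{st}_W$. $\square$

*Proof of Theorem 3.1, sufficiency.* Let $B$ satisfy (R) and (C). Let $\mathcal R$ contain, for every premise $U$, the two rules

$$(U,\ s(U),\ U^c\cup p(U))\qquad\text{and}\qquad(U,\ p(U),\ U^c\cup s(U)).$$

Write $A$ for $A_{\mathcal R}$. Fix $W$ and put $(P,S)=B(W)$. We first establish three facts, for all $X\subseteq W$.

(a) *$W\cap A(X,Y)$ is contained in $P$ if $S\subseteq Y$, and in $S$ if $P\subseteq Y$.* This follows from the two rules with $U=W$.

(b) *$\Phi^B_W(X)\subseteq A(X,W)$.* Let $u\in\Phi^B_W(X)$, and take a rule with $X\subseteq U$ whose middle component lies in $W$. If $u\notin U$, then $u$ belongs to its third component. Otherwise put $V=U\cap W$. Then $X\cup\{u\}\subseteq V$, so $u\in s(V)$. For a rule of the first kind, $s(U)\subseteq V\subseteq U$, and (R) gives $u\in p(V)\subseteq p(U)$. For a rule of the second kind, $p(U)\subseteq V\subseteq U$, and (C) gives $u\in s(V)=s(U)$.

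(c) *$P\subseteq A(P,S)$.* Take a rule with $P\subseteq U$ whose middle component lies in $S$, and put $V=U\cap W$. By (C), $B(V)=B(W)$. For a rule of the first kind, (R) gives $P=p(V)\subseteq p(U)$. For a rule of the second kind, (C) gives $B(U)=B(V)=B(W)$, so $P=p(U)\subseteq S=s(U)$.

By (R), $S\subseteq\Phi^B_W(S)$. By (b), for every $Y\subseteq W$ we have $S\subseteq W\cap A(S,Y)$, and hence $S\subseteq G_W(Y)$. Together with (a), this gives $G_W(P)=S$. Facts (a) and (c) give $G_W(S)=P$. So $(P,S)$ is a fixpoint of $\mathcal D^{st}_W$. Any fixpoint $(P',S')$ has $P'\subseteq W$, and therefore

$$S'=G_W(P')\supseteq S,\qquad P'=G_W(S')\subseteq G_W(S)=P.$$

Thus $wf_{\mathcal R}=B$.

Assume (I) as well. The pair $(P,S)$ is a fixpoint of $\mathcal D_W$. If $(P',S')$ is any fixpoint of $\mathcal D_W$, then both components lie in $W$, and (b) gives

$$\Phi^B_W(S')\subseteq W\cap A(S',W)\subseteq W\cap A(S',P')=S'.$$

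By (I), $S\subseteq S'$. By (a), $P'\subseteq P$. Thus $kk_{\mathcal R}=B$, and Lemma 3.3 finishes the proof. $\square$

Following Gottlob [5], call a translation *modular* if it does not depend on the facts and leaves them unchanged. We allow auxiliary atoms and place no bound on size. Theorem 3.1 determines exactly when such translations exist.

**Corollary 3.4.** *Let $T$ be a theory.*

1. *There is a theory $T'$ with $wf_{T'}=kk_T$.*
2. *There is a theory $T'$ with $kk_{T'}=wf_T$ if and only if $wf_T$ satisfies (I).*

In Section 5 we give three defaults for which the second translation does not exist.

In [2], completeness of the Kripke-Kleene fixpoint serves as a test for uniqueness of an expansion. We can now describe the agents for which this test always succeeds. A *world tree* is a finite decision tree that asks questions of the form "is $u\in W$?". Its output is the set of worlds for which the answer was yes.

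**Theorem 3.5.** *Let $At$ be finite, and let $f(W)\subseteq W$ for all $W$. Then $(f,f)$ is a Kripke-Kleene operation if and only if $f$ is computed by a world tree.*

*Proof.* Suppose a tree computes $f$. If $f(W)\subseteq V\subseteq W$, then $V$ follows the same branch as $W$. This gives (R) and (C). For (I), let $u$ be the first world outside $X$ that receives the answer yes on the branch of $W$. Every $V$ with $X\cup\{u\}\subseteq V\subseteq W$ follows that branch through the question about $u$, so $u\in f(V)$.

Conversely, assume the three laws. We build a tree in which the premises reaching a node are those with $X\subseteq V\subseteq W$, for some $X$ and $W$, and all of them satisfy $X\subseteq f(V)$. At the root, $X=\emptyset$ and $W=\mathcal A$. If $f(W)=X$, then (C) shows that $f$ equals $X$ on all premises reaching the node, and we stop. Otherwise we ask about the world $u$ supplied by (I). The children correspond to $(X\cup\{u\},W)$ and $(X,W\setminus\{u\})$, and both inherit the invariant. The construction terminates because $W\setminus X$ shrinks. $\square$

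For example, take two atoms and name the four worlds $w_0,w_1,w_2,z$. Let $T$ consist of $\neg z$ and the formulas

$$K\neg w_{i+2}\wedge\neg K\neg w_i\supset\neg w_{i+1}\qquad(i\in\mathbb Z_3).$$

Every $T+W$ has exactly one expansion. It is $\{w_i\}$ if $W\setminus\{z\}=\{w_i,w_{i+1}\}$, and $W\setminus\{z\}$ otherwise. Each world is missing from the expansion of some premise containing it, so no world can be the first one a tree asks about. Since the expansion is not always empty, no tree computes it. The incompleteness of the uniqueness test therefore cannot be removed by modular rewriting.

## 4 BEST APPROXIMATIONS

We now ask how closely the two semantics can approximate a given behavior. A *target* $\mathcal M$ assigns to each premise $W$ a nonempty set of pairs $(P,S)$ of closed sets with $S\subseteq P\subseteq W$, subject to

$$(P,S)\in\mathcal M(W),\quad P\subseteq V\subseteq W\quad\Longrightarrow\quad(P,S)\in\mathcal M(V).\tag{2}$$

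By (1), the pairs $(\pi Q,\pi Q)$, for $Q$ an extension of $T+W$, form a target whenever every $T+W$ has an extension. The same holds for expansions. An operation $B$ satisfying (C) also gives a target, $\mathcal M(W)=\{B(W)\}$.

An operation $B$ is *sound* for $\mathcal M$ if $B(W)\preceq(P,S)$ for all $W$ and all $(P,S)\in\mathcal M(W)$. For $X\subseteq W$, define

$$\Phi_W(X)=W\cap\bigcap(V^c\cup S),\qquad\Pi_W(X)=\overline{\bigcup P},$$

where both the intersection and the union range over $X\subseteq V\subseteq W$ and $(P,S)\in\mathcal M(V)$. The operator $\Phi_W$ is monotone, $\Pi_W$ is antimonotone, and both have closed values. Let $\mu_W$ and $\nu_W$ be the least and the greatest fixpoint of $\Phi_W$, and put

$$B^\mu(W)=(\Pi_W(\mu_W),\mu_W),\qquad B^\nu(W)=(\Pi_W(\nu_W),\nu_W).$$

**Theorem 4.1.** *Let $\mathcal M$ be a target.*

1. *$B^\mu$ is the $\preceq$-greatest Kripke-Kleene operation sound for $\mathcal M$.*
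2. *$B^\nu$ is the $\preceq$-greatest well-founded operation sound for $\mathcal M$.*

*Proof.* Let $\sigma$ stand for $\mu$ or $\nu$. For $X\subseteq W$ and $(P,S)\in\mathcal M(W)$,

$$\Phi_W(X)\subseteq S\subseteq P\subseteq\Pi_W(X)\subseteq W.$$

Since $\mathcal M(W)\ne\emptyset$, it follows that $B^\sigma$ is a sound belief operation.

For $X\subseteq V\subseteq W$, the definitions give

$$V\cap\Phi_W(X)\subseteq\Phi_V(X),\qquad\Pi_V(X)\subseteq\Pi_W(X).\tag{3}$$

If moreover $\Pi_W(X)\subseteq V$, then

$$\Phi_V(X)=\Phi_W(X),\qquad\Pi_V(X)=\Pi_W(X).\tag{4}$$

Indeed, if $X\subseteq U\subseteq W$ and $(P,S)\in\mathcal M(U)$, then $P\subseteq V$, so $(P,S)\in\mathcal M(U\cap V)$ by (2). This yields $\Phi_V(X)\subseteq\Phi_W(X)$ and $\Pi_W(X)\subseteq\Pi_V(X)$. The reverse inclusions follow from (3) and $\Phi_W(X)\subseteq\Pi_W(X)\subseteq V$.

Let $X_\xi$ be the stages of the iteration of $\Phi_W$ from $\emptyset$. Induction using (3) shows that

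$$X_\xi\subseteq V\subseteq W\quad\Longrightarrow\quad X_\xi\subseteq\mu_V\ \text{ and }\ V\cap X_{\xi+1}\subseteq\mu_V.\tag{5}$$

*Law (I) for $B^\mu$.* Given a proper subset $X$ of $\mu_W$, take the first stage $X_{\xi+1}\not\subseteq X$. By (5), any $u\in X_{\xi+1}\setminus X$ is as required.

*Law (R).* Let $\sigma_W\subseteq V\subseteq W$. Then $\sigma_W\subseteq\sigma_V$. For $\mu$ this follows from (5). For $\nu$ it follows from $\nu_W\subseteq\Phi_V(\nu_W)$, which holds by (3). Antimonotonicity and (3) now give $\Pi_V(\sigma_V)\subseteq\Pi_W(\sigma_W)$.

*Law (C).* Let $\Pi_W(\sigma_W)\subseteq V\subseteq W$. By (R), $\sigma_W\subseteq\sigma_V$, so (4) applies both to $X=\sigma_W$ and to $X=\sigma_V$. Each of these sets is therefore a fixpoint of both $\Phi_V$ and $\Phi_W$. Hence they are equal, and (4) gives $B^\sigma(V)=B^\sigma(W)$.

By Theorem 3.1, the two operations are of the required kinds.

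*Optimality.* Let $B=(p,s)$ be sound and satisfy (R). If $s(W)\subseteq V\subseteq W$ and $(P,S)\in\mathcal M(V)$, then $B(W)\preceq B(V)\preceq(P,S)$. Consequently,

$$s(W)\subseteq\Phi_W(s(W)),\qquad\Pi_W(s(W))\subseteq p(W).$$

The first inclusion gives $s(W)\subseteq\nu_W$, and the second then gives $B\preceq B^\nu$. Soundness also implies $\Phi^B_W(X)\subseteq\Phi_W(X)$ for all $X\subseteq W$. If $B$ satisfies (I), comparison of least fixpoints gives $s(W)\subseteq\mu_W$, and so $B\preceq B^\mu$. $\square$

In particular, every well-founded operation has a greatest Kripke-Kleene operation below it. When the translation of Corollary 3.4(2) does not exist, there is still a best sound substitute.

The theorem also limits what rewriting can do. Let $D$ be a set of normal defaults over $At$, with its extensions as the target. Reiter [15] proved that extensions of normal theories exist, that they are consistent when the facts are, and that distinct ones are jointly inconsistent. If $D+W$ has two extensions, then $\nu_W=\emptyset$. Every nonempty premise inside $W$ contains a nonempty extension of its own, so $\Pi_W(\emptyset)=W$. Hence no well-founded operation sound for $D$ infers anything from $W$ beyond its classical consequences.

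## 5 KRIPKE-KLEENE VERSUS WELL-FOUNDED INFERENCE

Often only the conclusions of an agent are visible. An operation $(p,s)$ defines a consequence relation on $\mathcal L$ by

$$\alpha\mid\!\sim\beta\quad\Longleftrightarrow\quad p([\alpha])\subseteq[\beta].$$

We accordingly speak of *Kripke-Kleene relations* and *well-founded relations*.

A relation is *cumulative* if it satisfies system C of [10]: Reflexivity, Left Logical Equivalence, Right Weakening, Cut and Cautious Monotonicity. These rules imply And. By compactness, the cumulative relations are therefore those defined, as above, by maps $f$ from premises to closed sets such that

$$f(W)\subseteq W,\qquad f(W)\subseteq V\subseteq W\ \Longrightarrow\ f(V)=f(W).$$

A cumulative relation is *preferential* if it also satisfies Or. We introduce the following rule.

> **(Q)** Let $\Gamma$ be a set of formulas, each of which entails $\alpha$. Suppose that
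> $$\{\alpha\}\cup\{\beta\supset\gamma:\ \beta\in\Gamma,\ \beta\mid\!\sim\gamma\}$$
> entails every member of $\Gamma$. If $\alpha\mid\!\sim\delta$, then $\beta\mid\!\sim\delta$ for every $\beta\in\Gamma$.

The displayed set is an infinitary relative of Adams's quasi-conjunction of conditionals [1]. A simple instance of (Q) is

$$\frac{\alpha\mid\!\sim\beta\qquad\beta\mid\!\sim\alpha\qquad\alpha\vee\beta\mid\!\sim\delta}{\alpha\mid\!\sim\delta}.\tag{6}$$

To restate (Q) in terms of $f$, let $\Gamma$ be a family of premises contained in $W$, and put

$$X_\Gamma=W\cap\bigcap_{V\in\Gamma}(V^c\cup f(V)).$$

Call $\Gamma$ *self-supporting in $W$* if $X_\Gamma\subseteq V$ for all $V\in\Gamma$. Then (Q) says that $f(V)\subseteq f(W)$ for every member $V$ of such a family.

**Theorem 5.1.** *Let $\mid\!\sim$ be a relation on $\mathcal L$.*

1. *It is a well-founded relation if and only if it is cumulative.*
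2. *It is a Kripke-Kleene relation if and only if it is cumulative and satisfies (Q).*

*Proof.* By (C), relations of both kinds are cumulative. If $f$ is cumulative, then $(f,f)$ satisfies (R) and (C). This proves part 1.

For part 2, let $f$ be cumulative and take the target $\mathcal M(W)=\{(f(W),f(W))\}$. Every belief operation with first component $f$ is sound for it. By Theorem 4.1, a Kripke-Kleene operation with first component $f$ exists if and only if $\Pi_W(\mu_W)=f(W)$ for all $W$. Equivalently,

$$\mu_W\subseteq V\subseteq W\quad\Longrightarrow\quad f(V)\subseteq f(W).$$

It remains to show that the premises between $\mu_W$ and $W$ are exactly the members of families self-supporting in $W$. The family $\Gamma$ of all these premises has $X_\Gamma=\Phi_W(\mu_W)=\mu_W$, so it is self-supporting. Conversely, if $\Gamma$ is self-supporting, then $\Phi_W(X_\Gamma)\subseteq X_\Gamma$. Hence $\mu_W\subseteq X_\Gamma\subseteq V$ for every $V\in\Gamma$. $\square$

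Every preferential relation satisfies (Q). Indeed, if $\beta$ entails $\alpha$ and $\beta\mid\!\sim\gamma$, the derived rule S of [10] gives $\alpha\mid\!\sim\beta\supset\gamma$. Under the hypothesis of (Q), compactness then gives $\alpha\mid\!\sim\beta$ for each $\beta\in\Gamma$, and Cautious Monotonicity applies. Thus

$$\text{preferential}\ \subseteq\ \text{Kripke-Kleene}\ \subseteq\ \text{well-founded}\ =\ \text{cumulative}.$$

With at least three atoms, both inclusions are strict. The Kripke-Kleene relation of $\{\frac{a:}{b},\frac{\neg a:}{b}\}$ yields $b$ from $a$ and from $\neg a$, but not from $\top$, so it violates Or. For the second inclusion, consider the well-founded relation of

$$\left\{\frac{a:}{b},\quad\frac{b:}{a},\quad\frac{\top:\neg a}{c}\right\}.$$

Clearly $a\mid\!\sim b$ and $b\mid\!\sim a$. For $W=[a\vee b]$, every value of $G_W$ is $W$ or $W\cap[c]$. Both meet $[\neg a]$, so $a\vee b\mid\!\sim c$. For $W=[a]$, the third default is blocked at every fixpoint, and $c$ is not concluded. This violates (6). No theory reproduces the conclusions of these three defaults under the Kripke-Kleene semantics, however large it is and whatever auxiliary atoms it uses.

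System C consists of five finitary rules. The next result shows that Kripke-Kleene inference has no comparable description.

**Theorem 5.2.**

1. *For every $k$ there are a finite set $At$ and a cumulative relation that is not a Kripke-Kleene relation, but agrees with one on the Boolean combinations of any $k$ given formulas.*
2. *If $At$ is countably infinite, the Kripke-Kleene relations do not form a Borel subset of $2^{\mathcal L\times\mathcal L}$.*

*Proof.* (1) Let $n=2^k+2$. Choose a finite $At$ with distinct worlds $z$ and $e_i$, $i\in\mathbb Z_n$. Put $V_i=\mathcal A\setminus\{e_i\}$. For $J\subseteq\mathbb Z_n$, define

$$f_J(\mathcal A)=\mathcal A\setminus\{z\},\qquad f_J(V_i)=V_i\setminus\{e_{i+1}\}\quad(i\in J),$$

and let $f_J$ be the identity elsewhere. This map is idempotent and removes at most one world, so it is cumulative.

We claim that $f_J$ violates (Q) exactly when $J=\mathbb Z_n$. In that case the family of all $V_i$ is self-supporting in $\mathcal A$, and $z\in f_J(V_i)\setminus f_J(\mathcal A)$.

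Conversely, let $\Gamma$ be self-supporting in $W$, and let $V\in\Gamma$ satisfy $f_J(V)\not\subseteq f_J(W)$. Then $f_J(W)\ne W$. By cumulativity, $V$ omits some $u\in f_J(W)$. Since $u\notin X_\Gamma$, there is $U\in\Gamma$ with $u\in U\setminus f_J(U)$, and necessarily $U\subsetneq W$. This forces $W=\mathcal A$ and $U=V_i$ for some $i\in J$. Now $V_i\in\Gamma$ omits $e_i$, so $e_i\notin X_\Gamma$. Hence $i-1\in J$ and $V_{i-1}\in\Gamma$. Continuing around the cycle gives $J=\mathbb Z_n$.

The Boolean algebra generated by $k$ premises has at most $2^k$ atoms. It therefore fails to contain some $\{e_i\}$, and hence fails to contain $V_i$. On this algebra $f_{\mathbb Z_n}$ agrees with $f_{\mathbb Z_n\setminus\{i\}}$, which defines a Kripke-Kleene relation by Theorem 5.1.

(2) Choose pairwise disjoint nonempty premises $Z$ and $E_t$, where $t$ ranges over the finite sequences of natural numbers. For a tree $\tau$ of such sequences with root $\varepsilon$, let $D_\tau$ consist of

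$$\frac{\top:E_\varepsilon}{Z^c}\qquad\text{and}\qquad\frac{E_{t'}^c:}{E_t^c}\quad(t'\in\tau\text{ a child of }t).$$

The set $G_W(Y)$ is obtained from $W$ by two kinds of removal. We remove $E_t$ if $W\cap E_{t'}=\emptyset$ for some $t'\in\tau$ equal to or extending $t$. We remove $Z$ if $Y$ meets $E_\varepsilon$. Removals of the first kind do not depend on $Y$, so the well-founded fixpoint is complete. Its value $f_\tau(W)$ is obtained by making these removals, and by removing $Z$ exactly when $W$ meets $E_t$ for all $t\in\tau$.

For fixed $W$, the removal of a given $E_t$ or of $Z$ is an open or a closed condition on $\tau$. By compactness, $f_\tau(W)\subseteq V$ holds exactly when finitely many removed sets cover $W\setminus V$. So the map sending $\tau$ to the relation defined by $f_\tau$ is Borel.

Suppose $\tau$ has an infinite branch $t_0=\varepsilon,t_1,\dots$. The set $E_{t_i}$ is contained in $E_{t_{i+1}}^c$ and is disjoint from $f_\tau(E_{t_{i+1}}^c)$. Hence $\{E_{t_i}^c:i\ge0\}$ is self-supporting in $\mathcal A$. But $f_\tau(\mathcal A)=Z^c$, whereas $Z\subseteq f_\tau(E_\varepsilon^c)$. Thus (Q) fails.

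Suppose $\tau$ has no infinite branch, and let $(P,S)=KK(D_\tau+W)$. For $X\in\{P,S\}$ and $t\in\tau$, the set $X\cap E_t$ is empty if $X\cap E_{t'}=\emptyset$ for some child $t'\in\tau$, and equals $W\cap E_t$ otherwise. By induction on the tree, $P$ and $S$ agree on each of these sets $E_t$. They then agree on $Z$, and elsewhere both coincide with $W$. The Kripke-Kleene fixpoint is therefore complete and equals the well-founded one.

So $f_\tau$ defines a Kripke-Kleene relation exactly when $\tau$ has no infinite branch. The set of such trees is not Borel [8, Section 27.A], and the claim follows. $\square$

By part 1, no set of universal postulates with a bounded number of formula variables characterizes Kripke-Kleene inference over all finite languages. This covers non-Horn postulates as well. Over a countably infinite set of atoms, each first-order sentence about $\mid\!\sim$, the connectives and classical entailment defines a Borel set of relations, and there are countably many such sentences. By part 2, no set of them characterizes Kripke-Kleene inference.

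## 6 DISCUSSION AND FUTURE WORK

The passage from expansions to extensions is usually explained as the removal of circular beliefs. For the constructive semantics, our results give a complementary account. The well-founded semantics can recognize a set of worlds as possible all at once, each because the others are. The Kripke-Kleene semantics must recognize them in some order. Theorem 3.1 shows that this is the only difference in the maps they can define from finite sets of facts. Rule (6) thus plays a role similar to that of reasoning by cases in Imielinski's comparison of defaults with circumscription [7], and (Q) completes it to an exact criterion.

Several questions remain. We have not bounded the size of the representing theories, and the construction uses two rules for every premise. It would be useful to know when the operations of Theorem 4.1 have small representations. Lemma 3.3 uses the fact that a prerequisite is a single formula, so our characterization does not cover infinite sets of facts. Finally, we do not know which operations over an infinite language can be represented without auxiliary atoms.
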